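# Nyström Approximation of Determinantal Processes as Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinantal point processes (DPPs) on large ground sets are often sampled after replacing the kernel by its Nyström approximation. Affandi, Kulesza, Fox and Taskar bounded the resulting change in the probability of every set, for both DPPs and $k$DPPs. We give one short proof of all four of their bounds. If each sampled set of items is paired with a random set of features, the approximate process is the original one conditioned on a single event. The bounds then follow from the definition of conditional probability and a dimension count. The proof allows singular kernels and arbitrary landmarks, and it gives a slightly sharper statement.

## 1 Introduction

A determinantal point process draws a subset of $\mathcal Y=\{1,\dots,N\}$ with probability proportional to a principal minor of a kernel $L$. Similar items make the minor small, so samples tend to be varied. The spectral sampler of Hough et al. (2006) starts by diagonalizing $L$, which is expensive for large $N$.

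Affandi et al. (2013) proposed sampling instead from a Nyström approximation $\tilde L$ built from a few landmark items. Their main result bounds the error in the probability of each set in terms of eigenvalues, the loss of rank, and $\|L-\tilde L\|_2$. Their proof uses both halves of Weyl's inequality and a lemma of Arcolano (2011) on the positivity and rank of $L-\tilde L$. It treats sets inside and outside the landmarks separately, and then repeats both arguments for $k$DPPs.

Here we show that passing from $L$ to $\tilde L$ amounts to conditioning on an event $G$. For any event $F$,

$$\Pr(F\cap G)\;\le\;\Pr(F\mid G)\;\le\;\frac{\Pr(F)}{\Pr(G)},\tag{1}$$

and the two sides of (1) become the two terms in the bound of Affandi et al. The only theorems we use without proof are the spectral theorem and the Cauchy–Binet formula.

## 2 Background

We first fix notation that covers DPPs and $k$DPPs together, and then recall the Nyström construction.

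### 2.1 Determinantal Point Processes

For a matrix $M$, let $M_{JA}$ be the submatrix with rows $J$ and columns $A$. A star stands for all indices, and $M_A=M_{AA}$. Empty determinants and products equal $1$.

Let $L$ be a real positive semidefinite $N\times N$ matrix with eigenvalues $\lambda=(\lambda_1,\dots,\lambda_N)$, and let $\lambda_i^A$ be the eigenvalues of $L_A$. Eigenvalues are listed in nonincreasing order, and are taken to be $0$ when the index exceeds the size of the matrix.

Call a set *admissible* if it has an allowed size: any size for the DPP, and size $k$ for the $k$DPP (Kulesza and Taskar, 2011). Both models are probability distributions on admissible sets, of the form

$$\mathcal P(A)=\frac{\det(L_A)}{Z(\lambda)}=\frac{\prod_{i=1}^{|A|}\lambda_i^A}{Z(\lambda)},
\qquad
Z(x)=\begin{cases}\prod_{i=1}^N(1+x_i)&\text{for the DPP},\\[3pt] \sum_{|S|=k}\prod_{i\in S}x_i&\text{for the $k$DPP}.\end{cases}\tag{2}$$

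On nonnegative vectors, $Z$ is nondecreasing in every coordinate.

### 2.2 Nyström Method

The Nyström approximation with landmarks $W\subseteq\mathcal Y$ is

$$\tilde L=L_{*W}\,L_W^+\,L_{W*},\tag{3}$$

where $+$ denotes the pseudoinverse. We define $\tilde\lambda$, $\tilde\lambda^A$ and $\tilde{\mathcal P}$ by using $\tilde L$ in place of $L$. Write

$$m=\operatorname{rank}(L),\qquad r=\operatorname{rank}(\tilde L),\qquad d=m-r,\qquad \delta=\|L-\tilde L\|_2 .$$

The bounds of Affandi et al. involve the nonnegative numbers

$$\hat\lambda_i=\max\{\lambda_{i+d},\ \lambda_i-\delta\},\qquad \hat\lambda_i^A=\max\{0,\ \lambda_i^A-\delta\}.\tag{4}$$

For the $k$DPP we assume $k\le r$, since otherwise $\tilde{\mathcal P}$ is undefined. As $\hat\lambda_i\ge\lambda_m>0$ for $i\le r$, we have $Z(\hat\lambda)>0$ in both models.

## 3 Nyström Method as Conditioning

A small case shows where the conditioning comes from.

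**Example 1.** *Let $W=\{1\}$ and*

$$B=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad L=B^\top B=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad\text{so that}\qquad \tilde L=\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

*The sets $\emptyset,\{1\},\{2\},\{1,2\}$ have weights $1,1,2,1$ under $L$ and $1,1,1,0$ under $\tilde L$. The five units of weight under $L$ are the five nonzero squared minors of $B$, counting the empty one. The three that survive are the minors that avoid the second row.*

We show that the same thing happens for every kernel.

### 3.1 Preliminaries

In suitable coordinates, the Nyström method deletes $d$ features.

**Lemma 1.** *There is an $m\times N$ matrix $B$, with first $r$ rows $\tilde B$ and last $d$ rows $R$, such that*

$$L=B^\top B,\qquad \tilde L=\tilde B^\top\tilde B,\qquad R_{*W}=0 .$$

*Proof.* Factor $L=B^\top B$, where $B$ has $m$ linearly independent rows. Let $C=B_{*W}$ and $s=\operatorname{rank}(C)$. After multiplying $B$ on the left by an orthogonal matrix, we may assume that the column space of $C$ is spanned by the first $s$ coordinate vectors. The orthogonal projector onto this space is $C(C^\top C)^+C^\top=\operatorname{diag}(I_s,0)$, so (3) reads

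$$\tilde L=B^\top C(C^\top C)^+C^\top B=B^\top\operatorname{diag}(I_s,0)\,B .$$

The first $s$ rows of $B$ are independent, so $s=r$. The other rows vanish on $W$ by the choice of coordinates. □

Thus $L-\tilde L=R^\top R$. In particular, the error on a set $A$,

$$\delta_A=\|L_A-\tilde L_A\|_2=\|R_{*A}\|_2^2,$$

is at most $\delta$, and is zero if $A\subseteq W$.

Our only estimate is the following classical dimension count.

**Lemma 2.** *For every $A\subseteq\mathcal Y$ and $1\le i\le|A|$,*

$$\tilde\lambda_i^A\;\ge\;\beta_i^A:=\max\{\lambda^A_{i+d},\ \lambda^A_i-\delta_A\}.$$

*In particular, taking $A=\mathcal Y$ gives $\tilde\lambda_i\ge\hat\lambda_i$.*

*Proof.* Fix orthonormal eigenbases of $L_A$ and $\tilde L_A$, ordered like the eigenvalues. Suppose a unit vector $x$ lies in the span of the first $j$ eigenvectors of $L_A$ and is orthogonal to the first $i-1$ eigenvectors of $\tilde L_A$. Then

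$$\lambda_j^A\le x^\top L_Ax=x^\top\tilde L_Ax+\|R_{*A}x\|^2\le\tilde\lambda_i^A+\|R_{*A}x\|^2 .$$

Orthogonality imposes $i-1$ homogeneous equations on $j$ unknowns. So such an $x$ exists for $j=i$, giving $\lambda_i^A\le\tilde\lambda_i^A+\delta_A$. For $j=i+d\le|A|$ we can also impose the $d$ equations $R_{*A}x=0$, giving $\lambda^A_{i+d}\le\tilde\lambda_i^A$. If $i+d>|A|$, then $\lambda^A_{i+d}=0\le\tilde\lambda_i^A$. □

### 3.2 Set-wise bounds for DPPs and $k$DPPs

By (2), $\mathcal P(A)$ is a fraction. We obtain a lower bound on $\tilde{\mathcal P}(A)$ by reducing its numerator, and an upper bound by reducing its denominator.

**Theorem 1.** *In either model, every admissible set $A$ satisfies*

$$\frac{\prod_{i=1}^{|A|}\beta_i^A}{Z(\lambda)}\;\le\;\tilde{\mathcal P}(A)\;\le\;\frac{\prod_{i=1}^{|A|}\lambda_i^A}{Z(\hat\lambda)} .\tag{5}$$

*Proof.* Draw a set of rows $J$ and an admissible set of columns $Y$, with $|J|=|Y|$, with probability proportional to $\det(B_{JY})^2$. Let $G$ be the event $J\subseteq\{1,\dots,r\}$.

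The Cauchy–Binet formula states that $\det(M^\top M)=\sum_{|J|=n}\det(M_{J*})^2$ for any matrix $M$ with $n$ columns. Applied to $B_{*A}$ and $\tilde B_{*A}$, it gives

$$\Pr(Y=A)=\frac{\det(L_A)}{Z(\lambda)},\qquad \Pr(Y=A,\ G)=\frac{\det(\tilde L_A)}{Z(\lambda)} .$$

Summing the second identity over $A$, and then dividing by the sum, yields

$$\Pr(G)=\frac{Z(\tilde\lambda)}{Z(\lambda)},\qquad \Pr(Y=A\mid G)=\tilde{\mathcal P}(A).\tag{6}$$

Hence (1), with $F=\{Y=A\}$, reads

$$\frac{\det(\tilde L_A)}{Z(\lambda)}\le\tilde{\mathcal P}(A)\le\frac{\det(L_A)}{Z(\tilde\lambda)} .$$

By Lemma 2, $\det(\tilde L_A)\ge\prod_i\beta_i^A$ and $Z(\tilde\lambda)\ge Z(\hat\lambda)$. □

Subtracting $\mathcal P(A)$ gives the result of Affandi et al. (2013). The next statement contains their Theorems 1 and 2 in the DPP case, and their Theorems 3 and 4 in the $k$DPP case.

**Theorem 2.** *For every admissible $A\subseteq W$,*

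$$|\mathcal P(A)-\tilde{\mathcal P}(A)|\le\mathcal P(A)\left[\frac{Z(\lambda)}{Z(\hat\lambda)}-1\right].\tag{7}$$

*For every admissible $A\subseteq\mathcal Y$,*

$$|\mathcal P(A)-\tilde{\mathcal P}(A)|\le\mathcal P(A)\max\left\{\frac{Z(\lambda)}{Z(\hat\lambda)}-1,\ \ 1-\frac{\prod_{i=1}^{|A|}\hat\lambda_i^A}{\prod_{i=1}^{|A|}\lambda_i^A}\right\},\tag{8}$$

*where the right side is read as $0$ if $\mathcal P(A)=0$.*

*Proof.* If $\mathcal P(A)=0$, then (5) gives $\tilde{\mathcal P}(A)=0$. Otherwise (5) is equivalent to

$$\frac{\prod_i\beta_i^A}{\prod_i\lambda_i^A}-1\;\le\;\frac{\tilde{\mathcal P}(A)-\mathcal P(A)}{\mathcal P(A)}\;\le\;\frac{Z(\lambda)}{Z(\hat\lambda)}-1 .$$

Since $\delta_A\le\delta$, we have $\beta_i^A\ge\hat\lambda_i^A$, which gives (8). If $A\subseteq W$, then $\delta_A=0$ and the left side is zero, which gives (7). □

This completes the proof. Theorem 1 is somewhat sharper than Theorem 2, because its lower bound uses only the kernel error on $A$ and also retains the term $\lambda^A_{i+d}$.

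### 3.3 Variational distance

Conditioning also controls the variational distance $\|\mathcal P-\tilde{\mathcal P}\|_1=\frac12\sum_A|\mathcal P(A)-\tilde{\mathcal P}(A)|$, with no reference to the spectra of submatrices.

**Corollary 1.** *In either model,*

$$\|\mathcal P-\tilde{\mathcal P}\|_1\le1-\frac{Z(\tilde\lambda)}{Z(\lambda)}\le1-\frac{Z(\hat\lambda)}{Z(\lambda)} .$$

*Proof.* By (6), $\mathcal P$ is a mixture in which $\tilde{\mathcal P}$ has weight $\Pr(G)$. The distance is therefore at most $1-\Pr(G)$. The second inequality follows from Lemma 2. □

The first inequality is an equality for diagonal $L$, since $\tilde{\mathcal P}$ is then $\mathcal P$ conditioned on $Y\subseteq W$.

## 4 Related Work

The closest argument, and the only earlier proof of Theorem 2 that we know, is that of Affandi et al. (2013). Both proofs use lower bounds on the eigenvalues of the approximate kernel. For $A=\mathcal Y$, the conclusion of Lemma 2 is their inequality (19). Its proof is the standard subspace argument behind the Weyl and Cauchy inequalities (Bhatia, 1997, Chapter III), and we claim no novelty for it. The simplification is that this count is the only eigenvalue comparison left:

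- The opposite comparisons $\tilde\lambda_i\le\lambda_i$ and $\tilde\lambda_i^A\le\lambda_i^A$ are never used. Inequality (1) does their work.
- No result on the positivity or rank of a generalized Schur complement is imported. The shift $m-r$ is the number of deleted rows.
- One inequality, (5), replaces four separate calculations.

The other ingredients also have precedents. The description of $\tilde L$ through an orthogonal projection, used in Lemma 1, appears in Gittens (2011). Dereziński et al. (2019) use it to compare DPP normalizers in the analysis of an exact sampler. Bardenet and Titsias (2015) bound the ratio of these normalizers in terms of the trace of the residual.

Choosing rows and columns jointly according to a squared minor is a known device in skeleton approximation (Zamarashkin and Osinsky, 2018; see also de Hoog and Hegland, 2025). When the rows of $B$ are scaled eigenvectors of $L$, it gives the mixture representation of Hough et al. (2006). We align the rows with the landmarks instead, which is what makes the Nyström process a conditional law. We have not seen that observation stated elsewhere.

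## 5 Conclusion

The Nyström method deletes $m-r$ features, and the approximate DPP or $k$DPP is the original process conditioned on using none of them. Combined with one dimension count, this gives the set-wise bounds of Affandi et al. at full strength. It also shows that the variational error is at most the probability of using a deleted feature.
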